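# Projective Geometry Coded Caching Beyond Clique Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the projective geometry placement for coded caching, the users are the $t$-dimensional subspaces of $\mathbb F_q^k$, the subfiles are the subspaces of codimension $r$, and a user misses the subfiles that contain it. For fixed $q,t,r$, the subpacketization is polynomial in the number of users $K$, but the known delivery has rate $\Theta(K)$. We show that the same caches support a much smaller rate.

Let $p$ be the characteristic of $\mathbb F_q$, and assume at least $K$ files. Every clique cover delivery, and every linear delivery in characteristic $p$, has rate at least $K/\mathrm{polylog}\,K$. Over any abelian group of order prime to $p$, we construct a linear delivery whose coding gain is a fixed power of $K$, with no further splitting of subfiles. For $t=1$ we achieve rate at most $K^{2^{-r}+\log_p(33r)+o(1)}$.

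For points and hyperplanes ($t=r=1$), every linear delivery in characteristic zero has rate $\Omega(\sqrt K)$. The optimal exponent in that class therefore tends to $1/2$ as $p$ grows. For $t=1$ and $r\ge2$, we prove the corresponding optimality of $2^{-r}$ among characteristic-zero schemes made of short blocks.

## I. Introduction

A server that stores part of its library at the users during quiet hours can shorten its broadcast at peak hours. In the model of Maddah-Ali and Niesen [1], there are $N$ files, each split into $F$ subfiles, and $K$ users, each caching a fraction $M/N$ of the library. The rate $R$ is the worst-case length of the broadcast, measured in files. Uncoded delivery has rate $K(1-M/N)$, and the factor saved over this is the *coding gain*. For fixed $M/N$, the scheme of [1] has gain linear in $K$, but its subpacketization $F$ is exponential in $K$.

Many schemes trade gain for subpacketization, using user grouping [2], placement delivery arrays [3], hypergraphs [4], Ruzsa–Szemerédi graphs [5] or strong edge colorings [6]. All of these use *clique cover* delivery: each transmission is a sum of subfiles, and each intended user has cached all summands but one. Whether other kinds of delivery can do better at small file sizes was asked in [2].

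Krishnan [7] introduced a placement based on the subspaces of $\mathbb F_q^k$. At constant memory ratio it has polynomial subpacketization, and $F=K$ in the case of points and hyperplanes. In this regime, the delivery of [7] has rate $\Theta(K)$, while the lower bound of [7] is only a constant. The later work [8] has the same rate for this placement, and obtains polylogarithmic gains from related placements.

We show that these caches admit polynomial gain, and that reaching it requires both giving up clique covers and leaving the characteristic $p$ of the geometry. Table I summarizes the results. Users have dimension $t$, and subfiles have codimension $r$.

**Table I.** Rates for the placement of [7], with $q,t,r$ fixed, $K\to\infty$ and $N\ge K$.

| Delivery | Parameters | Rate | Source |
|---|---|---|---|
| A clique cover | all | $\Theta(K)$ | [7], [8] |
| Any clique cover, or any linear scheme in characteristic $p$ | all | $\ge K/\mathrm{polylog}\,K$ | Theorem 1 |
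| Any linear scheme in characteristic $0$ | $t=r=1$ | $\Omega(\sqrt K)$ | Theorem 2 |
| Any linear scheme in characteristic $0$ with block length at most $K^\epsilon$ | $t=1$ | $\Omega(K^{2^{-r}-\epsilon})$ | Theorem 3 |
| New scheme | all | $\le K^{1-\min(t,r)/(4t\log_2p)}$ | Theorem 5(a) |
| New scheme | integer $1\le s\le r/t$ | $\le K^{2^{-s}+\log_p(33s)+o(1)}$ | Theorem 5(b) |

The new schemes work in characteristic zero and over every finite abelian group of order prime to $p$. For odd $q$ and binary files, they use only XORs. The last row gives rate at most $K^\epsilon$ once $r$, and then $p$, are large enough constants.

These results concern the best delivery for a given placement, whose memory ratio is about $1-q^{-rt}$. With a different placement, rate $K^\epsilon$ at $F=K$ was already obtained in [5].

Several of our tools come from earlier work. The description of linear delivery by low-rank matrices is due to Haemers [9] and Bar-Yossef et al. [10]. Lubetzky and Stav [11], building on Alon [12], designed index coding problems whose linear rate depends strongly on the characteristic. Lemma 6 below is a Frankl–Wilson argument [13], of the kind applied to minrank in [14]. Lattice points on a sphere were used by Behrend [15], and related Euclidean constructions give large induced matchings in [16]. Induced matchings of incidence graphs in fixed dimension are studied in [17]. Our characteristic-zero bounds use the isotropic position of Forster [18], in its version for subspaces [19].

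The paper is arranged as follows. Section II describes linear delivery on a bipartite caching graph. Section III proves the lower bounds. Section IV constructs the delivery, and Section V computes its rate. Section VI lists what remains open.

*Notations and Terminology:* We write $[n]=\{1,\dots,n\}$ and $q=p^\nu$ with $p$ prime. The Gaussian binomial coefficient is $\binom ab_q$, and $\theta_a=(q^a-1)/(q-1)$. The ring $\mathbb Z[1/p]$ consists of the rationals whose denominators are powers of $p$. The all-ones matrix is $J$. We use $\|\cdot\|$ for the Euclidean and Frobenius norms. Implied constants may depend on $q,t,r$.

## II. Bipartite Caching Graphs and Linear Delivery

As in [6], [7], a symmetric placement is described by a left-regular bipartite graph with $K$ users, $F$ subfile indices and edge set $E$. An edge $\{v,x\}$ means that user $v$ does not cache subfile $x$ of any file. Otherwise, $v$ caches subfile $x$ of every file. Let $A$ be the $K\times F$ adjacency matrix, and put
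$$\delta=1-\frac MN=\frac{|E|}{KF}.$$

For $k>t+r$, let $B_q(k,t,r)$ be the graph of [7]. Its users are the $t$-dimensional subspaces $V$ of $\mathbb F_q^k$, its subfiles are the subspaces $X$ of codimension $r$, and $\{V,X\}$ is an edge when $V\subseteq X$. In the notation of [7], $r=k-m-t$. For fixed $q$ and $t,r\ge1$, as $k\to\infty$,
$$K=\binom kt_q=\Theta(q^{tk}),\qquad F=\binom kr_q=\Theta(K^{r/t}),\qquad \delta\to q^{-rt}.$$
The group $GL_k(\mathbb F_q)$ acts transitively on the edges.

**Definition 1.** Let $\Lambda$ be a field or $\mathbb Z[1/p]$. A *block* over $\Lambda$ is a list of edges $\{v_i,x_i\}$, $i\in[b]$, with repetitions allowed, together with a matrix $G\in\Lambda^{b\times b}$ such that
$$G_{ii}=1,\qquad G_{ij}=0\quad\text{whenever } i\ne j \text{ and } \{v_i,x_j\}\in E. \tag{1}$$
Its *length* is $\rho=\operatorname{rank}G$, and its *gain* is $b/\rho$.

A block delivers $b$ symbols in $\rho$ transmissions. Since $\Lambda$ is a principal ideal domain, the columns of $G$ generate a free module of rank $\rho$. Hence $G=G'G''$ over $\Lambda$, where $G''$ has $\rho$ rows. Let $z_j$ be a symbol of subfile $x_j$ of the file demanded by $v_j$. The server sends $G''z$, and user $v_i$ computes $(Gz)_i$. By (1), this equals $z_i$ plus a combination of symbols cached by $v_i$.

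A clique in the sense of [7] is an induced matching of the caching graph. It is a block with $G=J$, so it has length one over every field.

In a *linear scheme over a field* $\Lambda$, each subfile is a vector in $\Lambda^\ell$. For each demand, the broadcast is a linear function of the library with at most $\ell RF$ symbols. We allow any $\ell$. Linear schemes in characteristic zero include all schemes whose encoding and decoding identities hold over $\mathbb Q$, such as clique covers and the schemes of Section IV.

A scheme has *block length at most* $\rho$ if it operates by sending blocks of length at most $\rho$ that together contain all missed demanded symbols.

**Lemma 1.** Let $N\ge K$. If every block over a field $\Lambda$ has gain at most $\Gamma$, then every linear scheme over $\Lambda$ has $R\ge K\delta/\Gamma$. For schemes of block length at most $\rho$, the hypothesis is needed only for blocks of length at most $\rho$.

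*Proof.* Take distinct demands. List the $\ell|E|$ missed demanded symbols $z_j$ with their edges $\{v_j,x_j\}$, and set all other library symbols to zero. The broadcast is then $\sum_jz_ja_j$ for some vectors $a_j$.

The vector $a_i$ lies outside the span of $\{a_j: j\neq i,\ \{v_i,x_j\}\in E\}$. Otherwise, two libraries with different $z_i$ would give the same broadcast and the same cache at $v_i$. So some functional $\phi_i$ vanishes on that span and has $\phi_i(a_i)=1$. The matrix $(\phi_i(a_j))$ is a block of size $\ell|E|$ and length at most $\ell RF$. Hence $\Gamma\ge K\delta/R$.

For the second claim, the sizes of the transmitted blocks sum to at least $\ell|E|$, so their lengths sum to at least $\ell|E|/\Gamma$. ∎

In the other direction, a standard random covering shows that one good block suffices.

**Lemma 2.** Suppose a group of automorphisms preserves the two sides of the caching graph and is transitive on $E$. Suppose there is a block over $\mathbb Z[1/p]$ with distinct edges, length $\rho$ and gain $\gamma$. Then there is a scheme of block length at most $\rho$, with no splitting of subfiles, such that
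$$R\le \frac{K\delta\,(1+\ln|E|)}{\gamma}.$$
It works in characteristic zero and over every finite abelian group of order prime to $p$.

*Proof.* Let $b=\gamma\rho$, and take $L=\lfloor (|E|/b)\ln|E|\rfloor+1$ independent uniformly random images of the block. The expected number of uncovered edges is at most $|E|e^{-Lb/|E|}<1$. So some choice covers $E$. Sending these blocks has rate $L\rho/F$, which gives the bound. All the stated alphabets are $\mathbb Z[1/p]$-modules, so encoding and decoding are defined on them. ∎

## III. Lower Bounds on the Rate of Linear Delivery

Throughout this section, $N\ge K$.

### A. Clique covers and characteristic $p$

The first bound combines the rank inequality for entrywise products (see [11], [14]) with the small $p$-rank of incidence matrices, which was used to bound ovoids in [20].

**Theorem 1.** On $B_q(k,t,r)$, every clique cover scheme, and every linear scheme over a field of characteristic $p$, satisfies
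$$R\ge \frac{K\delta}{(tk+1)^{tr(q-1)}}=\Omega\!\left(\frac{K}{(\log K)^{tr(q-1)}}\right).$$

*Proof.* Choose a basis $y_1,\dots,y_t$ for each $V$, and defining functionals $\lambda_1,\dots,\lambda_r$ for each $X$. Over $\mathbb F_q$,
$$A_{V,X}=\prod_{a=1}^t\prod_{s=1}^r\left(1-\lambda_s(y_a)^{q-1}\right).$$
For fixed $X$, this is a polynomial of degree at most $tr(q-1)$ in the $tk$ coordinates of the basis. Thus $\operatorname{rank}A\le(tk+1)^{tr(q-1)}$. Since $A$ is a zero-one matrix, its rank is the same over all fields of characteristic $p$.

For any block, (1) says that the entrywise product of $G$ and $(A_{v_i,x_j})_{i,j}$ is the identity. Therefore $b\le\operatorname{rank}G\cdot\operatorname{rank}A$, and Lemma 1 applies. A clique cover is in particular a linear scheme over $\mathbb F_p$. ∎

### B. Characteristic zero

The entries of a block in characteristic zero generate a field that embeds in $\mathbb C$. It therefore suffices to treat complex blocks. We use the following known fact [18], [19].

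**Lemma 3.** Let $U_1,\dots,U_m$ be subspaces of a nonzero finite-dimensional complex space $W$, with $\sum_a\dim U_a=\gamma\dim W$. Suppose that
$$\sum_a\dim(U_a\cap W')<\gamma\dim W'$$
for every nonzero proper subspace $W'$. Then $W$ has a Hermitian inner product in which the orthogonal projections onto the $U_a$ sum to $\gamma\,\mathrm{Id}$.

*Proof.* See the Appendix. ∎

A block need not satisfy this hypothesis. The next lemma extracts a part that does, without losing gain.

**Lemma 4.** Given a complex block of gain $\gamma_0$, there are a nonempty set $I\subseteq[b]$, a number $\gamma\ge\gamma_0$, and orthogonal projections $\Pi_v,Q_x$ on a Hermitian space such that
$$\operatorname{tr}\Pi_v=|\{i\in I:v_i=v\}|,\qquad \operatorname{tr}Q_x=|\{i\in I:x_i=x\}|,$$
and
$$\sum_v\Pi_v=\gamma\,\mathrm{Id},\qquad \sum_{v:\{v,x\}\in E}\operatorname{tr}(\Pi_vQ_x)\le\operatorname{tr}Q_x\quad\text{for all }x. \tag{2}$$

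*Proof.* Write $G_{ij}=\alpha_j(\beta_i)$, with vectors $\beta_i\in\mathbb C^\rho$ and functionals $\alpha_j$. Let $U_v$ be the span of the $\beta_i$ with $v_i=v$. By (1), these vectors form a basis of $U_v$, and the corresponding $\alpha_i$ form its dual basis. In particular, $\sum_v\dim U_v=b$.

Let $\gamma$ be the maximum of $\sum_v\dim(U_v\cap W)/\dim W$ over nonzero subspaces $W\subseteq\mathbb C^\rho$. Then $\gamma\ge\gamma_0$. Choose a maximizer $W$ of least dimension. Lemma 3 gives an inner product on $W$ in which the projections $\Pi_v$ onto $U_v\cap W$ sum to $\gamma\,\mathrm{Id}$.

For each $v$, choose $I_v\subseteq\{i:v_i=v\}$ so that the $\alpha_i$, $i\in I_v$, restrict to a basis of the dual of $U_v\cap W$. Let $\beta_i'$, $i\in I_v$, be the basis of $U_v\cap W$ dual to them. Put $I=\bigcup_vI_v$. We claim that
$$\alpha_j(\beta_i')=\mathbf 1[i=j]\qquad\text{for } i,j\in I \text{ with } \{v_i,x_j\}\in E. \tag{3}$$
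If $v_i=v_j$, this holds by construction. Otherwise, (1) shows that $\alpha_j$ vanishes on all of $U_{v_i}$.

Represent the functionals $\alpha_j|_W$ by vectors of $W$. Let $Q_x$ project onto the span of those with $j\in I$ and $x_j=x$. They are independent by (3), which gives the value of $\operatorname{tr}Q_x$.

For an edge $\{v,x\}$, let $b_{vx}$ count the $i\in I$ with $(v_i,x_i)=(v,x)$. By (3), $\Pi_vQ_x$ has rank $b_{vx}$. Its singular values are at most one, so $\operatorname{tr}(\Pi_vQ_x)=\|\Pi_vQ_x\|^2\le b_{vx}$. Summing over the neighbors $v$ of $x$ proves (2). ∎

The next theorem extends the usual eigenvalue bound for induced matchings (see [17]) to all complex linear schemes.

**Theorem 2.** For any bipartite caching graph, let $\sigma$ be the operator norm of $A-\delta J$. Every complex block has gain at most $(1+\sigma)/\delta$. Every linear scheme in characteristic zero therefore has
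$$R\ge \frac{K\delta^2}{1+\sigma}.$$
On $B_q(k,1,1)$, this gives $R\ge \sqrt K/\bigl(2(q+1)^2\bigr)$.

*Proof.* Apply Lemma 4. We have $\sum_v\|\Pi_v\|^2=\sum_x\|Q_x\|^2=|I|$. By (2),
$$
\begin{aligned}
|I|&\ge\sum_{v,x}A_{vx}\operatorname{tr}(\Pi_vQ_x)\\
&=\delta\gamma|I|+\sum_{v,x}(A-\delta J)_{vx}\operatorname{tr}(\Pi_vQ_x)\\
&\ge\delta\gamma|I|-\sigma|I|.
\end{aligned}
$$
The last step applies the operator norm bound to each matrix coordinate of the projections, and then uses Cauchy–Schwarz. Hence $\gamma\le(1+\sigma)/\delta$, and Lemma 1 gives the rate bound.

For points and hyperplanes, the graph is regular and $AA^{\mathsf T}=q^{k-2}\mathrm{Id}+\theta_{k-2}J$. So $\sigma=q^{(k-2)/2}\le\sqrt K$. Also $\delta=\theta_{k-1}/\theta_k\ge1/(q+1)$. ∎

For $t=1$ and $r\ge2$, the eigenvalue bound gives at most a constant. We instead find a hyperplane containing many subfiles of the block, and use induction on $r$.

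**Theorem 3.** On $B_q(k,1,r)$, every linear scheme in characteristic zero with block length at most $\rho$ satisfies
$$R=\Omega\!\left(K^{2^{-r}}\big/\rho^{\,1-2^{1-r}}\right).$$

*Proof.* Let $\Gamma(k,r)$ be the supremum of the gains of complex blocks of length at most $\rho$ on $B_q(k,1,r)$. By Lemma 1, it suffices to show that
$$\Gamma(k,r)=O\!\left(q^{k(1-2^{-r})}\rho^{1-2^{1-r}}\right). \tag{4}$$
Theorem 2 gives the case $r=1$. Let $r\ge2$, and apply Lemma 4 to a block of length at most $\rho$. We may assume $\gamma\ge2q^r$.

For each hyperplane $H$, put
$$D_H=\sum_v\left(\mathbf 1[v\subseteq H]-\tfrac1q\right)\Pi_v .$$
Call $H$ *heavy* if $\|D_H\|\ge\gamma/(4q^r)$.

*There are few heavy hyperplanes.* Counting the hyperplanes through one or two points gives
$$\sum_H\left(\mathbf 1[v\subseteq H]-\tfrac1q\right)\left(\mathbf 1[v'\subseteq H]-\tfrac1q\right)=q^{k-2}\mathbf 1[v=v']-\frac{q-1}{q^2}.$$
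Since $\operatorname{tr}(\Pi_v\Pi_{v'})\ge0$, we get $\sum_H\|D_H\|^2\le q^{k-2}|I|$. So at most $16q^{k+2r-2}|I|/\gamma^2$ hyperplanes are heavy.

*Each subfile $X=x_j$ with $j\in I$ lies in a heavy hyperplane.* There are $\theta_r$ hyperplanes containing $X$. A point of $X$ lies in all of them, and any other point lies in $\theta_{r-1}$ of them. Using $\theta_r-\theta_{r-1}=q^{r-1}$ and $\theta_r=q\theta_{r-1}+1$, we obtain
$$\sum_{H\supseteq X}D_H=q^{r-1}\sum_{v\subseteq X}\Pi_v-\frac\gamma q\,\mathrm{Id}.$$
By (2) and $\gamma\ge2q^r$,
$$\sum_{H\supseteq X}\operatorname{tr}(D_HQ_X)\le-\frac{\gamma}{2q}\operatorname{tr}Q_X .$$
The sum has $\theta_r\le2q^{r-1}$ terms, and $Q_X\ne0$. Hence one of these $D_H$ has an eigenvalue at most $-\gamma/(4q^r)$, and that $H$ is heavy.

By the pigeonhole principle, some hyperplane $H$ contains $x_j$ for at least $\gamma^2/(16q^{k+2r-2})$ indices $j$. For these indices, $v_j\subseteq x_j\subseteq H$, and $x_j$ has codimension $r-1$ in $H$. The corresponding principal submatrix of $G$ is a block of length at most $\rho$ on $B_q(k-1,1,r-1)$. Therefore
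$$\gamma^2\le16q^{k+2r-2}\,\rho\,\Gamma(k-1,r-1),$$
and (4) follows by induction. ∎

## IV. A Polynomial Delivery Scheme for the Projective Geometry Placement

We lift a set of users to integer vectors, and give each demanded subfile a polynomial of low degree. This polynomial equals one at its own user, and vanishes at every other user in the set who misses that subfile. The length of the resulting block is at most the dimension of the space of polynomials.

**Example 1.** Let $q=2$, $t=r=1$ and $k=n+1$, and let the alphabet have odd order. Identify each three-element set $u\subseteq[n]$ with its indicator vector. Associate with it the point spanned by $(1,u)$ and the hyperplane $X_u=\{(c,y):c+\langle y,u\rangle=0\}$. User $y$ misses $X_u$ exactly when $|y\cap u|\in\{1,3\}$.

Let $z_u$ be subfile $X_u$ of the file demanded by user $u$. The server sends $Y_0=\sum_uz_u$, and $Y_a=\sum_{u\ni a}z_u$ for each $a\in[n]$. User $y$ computes
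$$\frac12\Big(\sum_{a\in y}Y_a-Y_0\Big)=\sum_u\frac{|y\cap u|-1}{2}\,z_u,$$
which is $z_y$ plus cached terms. Thus $n+1$ transmissions serve $\binom n3$ users. By the proof of Theorem 1, no clique serves more than $n+2$ users.

### A. Separating systems

**Definition 2.** A *separating system* of dimension $n$ with $s$ forms consists of:

- a set $S\subseteq\mathbb Z^n$ whose elements are distinct modulo $p$;
- vectors $f_1(u),\dots,f_s(u)\in\mathbb Z^n$ for each $u\in S$;
- an $S\times S$ matrix $G$ over $\mathbb Z[1/p]$ with unit diagonal, such that $G(y,u)=0$ whenever $y\ne u$ and $\langle u-y,f_j(u)\rangle\equiv0\pmod p$ for all $j\in[s]$.

Its *length* is $\operatorname{rank}G$, and its *gain* is $|S|/\operatorname{rank}G$. A single point is a system with no forms and gain one.

Our matrices are built from the polynomials
$$P_\Delta(z)=\prod_{j=1}^{\Delta}\left(1-\frac z{jp}\right).$$

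**Lemma 5.** We have $P_\Delta(0)=1$, $P_\Delta(jp)=0$ for $j\in[\Delta]$, and $P_\Delta(z)\in\mathbb Z[1/p]$ for every integer $z$.

*Proof.* Only the last claim needs an argument. Write $P_\Delta(z)=\prod_j(jp-z)/(p^\Delta\Delta!)$. Let $\pi\ne p$ be a prime. For each $a\ge1$, at least $\lfloor\Delta/\pi^a\rfloor$ of the factors $jp-z$ are divisible by $\pi^a$. So the numerator is divisible by the full power of $\pi$ in $\Delta!$. ∎

The first system generalizes Example 1 and is useful for every $p$.

**Lemma 6.** For all large $n$, there is a separating system of dimension $n$ with one form and gain at least $2^{0.26n}$.

*Proof.* Let $S$ be the set of zero-one vectors of weight $w=\lfloor n/3\rfloor$. Put $f_1(u)=u$ and
$$G(y,u)=P_{\lfloor w/p\rfloor}(\langle u-y,u\rangle).$$
For $y\ne u$, the argument lies in $[w]$. Lemma 5 then gives the properties in Definition 2.

Each column of $G$ is a polynomial in $y$ of degree at most $n/6$, which may be taken multilinear on $S$. With $h$ the binary entropy function, this gives
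$$\operatorname{rank}G\le\sum_{i\le n/6}\binom ni\le2^{nh(1/6)}.$$
Finally, $|S|=2^{n(h(1/3)-o(1))}$ and $h(1/3)-h(1/6)>0.268$. ∎

The second system uses the digits of $u$, in a mixed radix, as its forms. On a sphere, the vanishing of the first few forms forces $y$ to be close to $u$. The next digit can then be larger while its form still takes only $O(n)$ values divisible by $p$.

**Lemma 7.** For all $n,s\ge1$, there is a separating system of dimension $n$ with $s$ forms, length at most $(9s)^n$, and gain at least
$$\frac1{np^2}\left(\frac{p^{1-2^{-s}}}{33s}\right)^n .$$

*Proof.* Define $w_s=1$ and $w_{j-1}=\lfloor\sqrt{pw_j}\rfloor$ for $j=s,\dots,1$. Then
$$1=w_s\le\dots\le w_0\le p,\qquad w_{j-1}^2\le pw_j .$$
Since $w_{j-1}\ge\sqrt{(p/4)w_j}$, we also have $w_0\ge(p/4)^{1-2^{-s}}\ge p^{1-2^{-s}}/4$.

Let $C_w=\mathbb Z\cap(-w/2,w/2]$. The squared norm takes at most $np^2$ values on $C_{w_0}^n$. So there is a set $S\subseteq C_{w_0}^n$ of vectors of equal norm with $|S|\ge w_0^n/(np^2)$. Its elements are distinct modulo $p$, because $w_0\le p$.

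For $u\in S$, put $u^{(0)}=u$. For $j\in[s]$, let $u^{(j)}\in C_{w_j}^n$ be the residue of $u^{(j-1)}$ modulo $w_j$, and set
$$f_j(u)=\frac{u^{(j-1)}-u^{(j)}}{w_j}.$$
Then $u^{(s)}=0$, so $u=\sum_jw_jf_j(u)$. Moreover,
$$\|u^{(j)}\|\le\frac{\sqrt n\,w_j}2,\qquad \|f_j(u)\|\le\frac{\sqrt n\,w_{j-1}}{w_j}.$$

Let $y\in S$ with $y\ne u$, and put $z=u-y$. Since $\|y\|=\|u\|$, we have $2\langle z,u\rangle=\|z\|^2>0$. So there is a least $j$ with $\langle z,f_j(u)\rangle\ne0$. For this $j$,
$$\|z\|^2=2\langle z,u^{(j-1)}\rangle\le\|z\|\sqrt n\,w_{j-1}.$$
Hence $\|z\|\le\sqrt n\,w_{j-1}$, and
$$0<|\langle z,f_j(u)\rangle|\le\frac{n\,w_{j-1}^2}{w_j}\le np. \tag{5}$$

Define
$$G(y,u)=\prod_{j=1}^sP_n\big(\langle u-y,f_j(u)\rangle\big)\,P_n\big(\langle y-u,f_j(u)\rangle\big).$$
By Lemma 5, $G$ has entries in $\mathbb Z[1/p]$ and unit diagonal. Suppose $y\ne u$ and all $s$ inner products are divisible by $p$. By (5), one of them lies in $\{\pm p,\dots,\pm np\}$, so $G(y,u)=0$.

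Each column of $G$ is a polynomial of degree at most $2sn$ in the $n$ coordinates of $y$. Therefore
$$\operatorname{rank}G\le\binom{(2s+1)n}{n}\le(3es)^n.$$
The stated bounds follow from $3e<9$ and $12e<33$. ∎

### B. Construction of the blocks

**Theorem 4.** Let $n=\nu(k-t)$. Suppose we have $t$ separating systems $(S_a,G_a)$ of dimension $n$, with at most $r$ forms in total. Then $B_q(k,t,r)$ has a block over $\mathbb Z[1/p]$ with distinct edges, whose length and gain are the products of those of the systems.

*Proof.* Let $\iota:\mathbb Z^n\to\mathbb F_q^{k-t}$ be reduction modulo $p$ followed by an $\mathbb F_p$-linear isomorphism. The trace form of $\mathbb F_q$ over $\mathbb F_p$ is nondegenerate. So for each $f\in\mathbb Z^n$, there is an $\mathbb F_q$-linear functional $\lambda_f$ such that
$$\operatorname{Tr}\lambda_f(\iota(z))=\langle z,f\rangle\bmod p\qquad\text{for all }z\in\mathbb Z^n. \tag{6}$$

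Write $\mathbb F_q^k=\mathbb F_q^t\times\mathbb F_q^{k-t}$. For $\mathbf u=(u_1,\dots,u_t)\in S_1\times\dots\times S_t$, define the user
$$V_{\mathbf u}=\Big\{\Big(c,\sum_ac_a\iota(u_a)\Big):c\in\mathbb F_q^t\Big\}.$$
Distinct tuples give distinct users.

For each form $f$ attached to one of $u_1,\dots,u_t$, consider the linear equation
$$\lambda_f\Big(\xi-\sum_ac_a\iota(u_a)\Big)=0$$
in $(c,\xi)$. There are at most $r$ such equations, and $V_{\mathbf u}$ satisfies all of them. Choose a subspace $X_{\mathbf u}$ of codimension exactly $r$ that contains $V_{\mathbf u}$ and satisfies them. Take the edges $\{V_{\mathbf u},X_{\mathbf u}\}$ and the Kronecker product
$$G(\mathbf y,\mathbf u)=\prod_aG_a(y_a,u_a).$$

This matrix has unit diagonal. Suppose $\mathbf y\ne\mathbf u$ and $V_{\mathbf y}\subseteq X_{\mathbf u}$, and pick $a$ with $y_a\ne u_a$. Taking $c$ to be the $a$th unit vector gives $\lambda_f(\iota(y_a-u_a))=0$ for every form $f$ attached to $u_a$. By (6) and Definition 2, $G_a(y_a,u_a)=0$. Thus (1) holds. Both size and rank multiply under Kronecker products. ∎

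## V. Analysis of the Scheme

We now fix $q,t,r$ and let $k$ grow.

**Theorem 5.** The placement $B_q(k,t,r)$ has the following linear delivery schemes. They do not split subfiles, and they work in characteristic zero and over every finite abelian group of order prime to $p$.

(a) For all large $k$, there is a scheme with
$$R\le K^{1-\min(t,r)/(4t\log_2p)}.$$

(b) For each integer $s$ with $1\le s\le r/t$, there is a scheme of block length at most $K^{\log_p(9s)}$ with
$$R\le K^{2^{-s}+\log_p(33s)+o(1)}.$$

*Proof.* With $n=\nu(k-t)$, we have $p^{tn}\le K=O(p^{tn})$ and $\ln|E|=O(\log K)$. By Lemma 2, a block of gain $\gamma$ from Theorem 4 gives rate $O(K\log K/\gamma)$.

For (a), apply Theorem 4 to $\min(t,r)$ systems from Lemma 6, and use single points for any remaining systems. The gain is at least
$$2^{0.26n\min(t,r)}=\Omega\big(K^{0.26\min(t,r)/(t\log_2p)}\big).$$
The difference between $0.26$ and $1/4$ absorbs the factor $O(\log K)$.

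For (b), use $t$ systems from Lemma 7, each with $s$ forms. The length is at most $(9s)^{tn}\le K^{\log_p(9s)}$, and the gain is at least $K^{1-2^{-s}-\log_p(33s)-o(1)}$. ∎

For instance, $q=2$ and $t=r=1$ give $F=K$, $M/N\to1/2$ and $R\le K^{3/4}$ over alphabets of odd order. Every clique cover for the same caches has rate $\Omega(K/\log K)$.

Combining Theorem 5(b), for $s=r$, with Theorems 2 and 3 determines the limiting exponents.

**Corollary 1.** Let $t=1$, $N\ge K$, $\epsilon>0$ and $p\ge(33r)^{1/\epsilon}$.

(a) For $r=1$, the optimal rate among all linear schemes in characteristic zero lies between $\Omega(K^{1/2})$ and $K^{1/2+\epsilon+o(1)}$.

(b) For every $r$, the optimal rate among linear schemes in characteristic zero with block length at most $K^\epsilon$ lies between $\Omega(K^{2^{-r}-\epsilon})$ and $K^{2^{-r}+\epsilon+o(1)}$.

Polynomial gain also occurs with small caches. Consider the complement of $B_2(k,1,r)$, in which a point *caches* the subspaces containing it. Here $M/N<2^{-r}$. Up to repetition of subfiles, this is the small-cache placement of [8] with points as users.

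**Corollary 2.** Fix $r$ and let $k$ be large. Over any abelian group of odd order, the complement of $B_2(k,1,r)$ has a linear delivery with $R\le K^{3/4}$ and no splitting of subfiles. For $N\ge K$, every clique cover delivery has $R=\Omega(K/(\log K)^r)$.

*Proof.* Take the system of Lemma 6 with $p=2$, $n=k-r$ and weight $w$. In $\mathbb F_2\times\mathbb F_2^n\times\mathbb F_2^{r-1}$, let $v_u$ be spanned by $(1,u,0)$, and put
$$X_u=\{(c,y,0):(w+1)c+\langle y,u\rangle=0\}.$$
This subspace has codimension $r$. We have $v_y\not\subseteq X_u$ exactly when $\langle u-y,u\rangle$ is even. So the matrix of Lemma 6 is a block on the complementary graph. The group $GL_k(\mathbb F_2)$ is transitive on its edges, and Lemma 2 gives $R=O(K^{0.74}\log K)$.

For the lower bound, the adjacency matrix is $J-A$, whose binary rank is at most $(k+1)^r+1$. The proof of Theorem 1 now applies. ∎

## VI. Conclusion

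At constant memory ratio, the projective geometry placement supports a coding gain polynomial in $K$, although clique covers give at most a polylogarithmic gain. For points and hyperplanes, the optimal exponent of linear delivery in characteristic zero tends to $1/2$ as $p$ grows. The results are asymptotic, and the exponent in Theorem 5(b) is useful only for large $p$.

Three questions remain open. For $r\ge2$, we do not know whether the block length restriction in Theorem 3 can be removed. Our lower bounds do not cover nonlinear delivery, or linear delivery designed for a positive characteristic other than $p$. Finally, the exact exponent for a fixed field is undetermined. For $q=2$ and $t=r=1$, its value in characteristic zero lies between $1/2$ and $3/4$.

## Appendix: Proof of Lemma 3

We give the standard variational argument. Identify $W$ with $\mathbb C^d$. The case $d=1$ is immediate, so let $d\ge2$. Discard any zero subspaces, and let the columns of $Z_a$ be a basis of $U_a$. For positive definite $P$ with determinant one, put
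$$\Phi(P)=\sum_a\ln\det(Z_a^*PZ_a).$$

We first show that $\Phi$ attains its minimum. Each such $P$ equals $e^{\tau T}$, where $\tau\ge0$ and $T$ is a traceless Hermitian matrix of norm one. Fix $T$, with eigenvalues $\eta_1\le\dots\le\eta_d$, and work in a corresponding orthonormal eigenbasis. By the Cauchy–Binet formula,
$$\det(Z_a^*e^{\tau T}Z_a)=\sum_L|m_{a,L}|^2\exp\Big(\tau\sum_{i\in L}\eta_i\Big),$$
where $m_{a,L}$ is the maximal minor of $Z_a$ on the row set $L$. Hence $\Phi(e^{\tau T})$ is convex in $\tau$.

Let $W_i$ be the span of the first $i$ eigenvectors, and put $n_i=\sum_a\dim(U_a\cap W_i)$. Let $L_a$ be the set of indices at which $\dim(U_a\cap W_i)$ increases. An echelon basis of $U_a$ shows that $m_{a,L_a}\ne0$. Thus $\Phi(e^{\tau T})-\kappa\tau$ is bounded below, where
$$\kappa=\sum_{i=1}^d\eta_i(n_i-n_{i-1})=\sum_{i=1}^{d-1}(\eta_{i+1}-\eta_i)(\gamma i-n_i).$$
The second equality uses $\sum_i\eta_i=0$ and $n_d=\gamma d$. By hypothesis, $n_i<\gamma i$ for $0<i<d$. The eigenvalues are not all equal, so $\kappa>0$.

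For each $T$, it follows that $\Phi(e^{\tau T})>\Phi(\mathrm{Id})$ for some $\tau>0$. This inequality persists for nearby $T$ by continuity, and then for larger $\tau$ by convexity. By compactness, it holds for all $T$ once $\tau$ exceeds a fixed bound. So $\Phi$ has a minimizer $P$.

Use the inner product defined by $P$. Equivalently, replace each $Z_a$ by $P^{1/2}Z_a$, so that the identity becomes a minimizer. The projection onto $U_a$ is then $\Pi_a=Z_a(Z_a^*Z_a)^{-1}Z_a^*$. Differentiating $\Phi(e^{\tau T})$ at $\tau=0$ gives $\sum_a\operatorname{tr}(T\Pi_a)=0$ for every traceless Hermitian $T$. Hence $\sum_a\Pi_a$ is a scalar matrix, and its trace shows that the scalar is $\gamma$. ∎
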